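# The Exact Price of Universality in Quantum Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoeffding's test attains the relative entropy as its type II error exponent against every alternative simultaneously. Quantum tests in general cannot. We determine exactly what fraction of the quantum relative entropy a single test can guarantee. For a nominal state $\rho$ with eigenvalues $p_1\ge\dots\ge p_d$, it is $p_d/p_1$. If at most $t$ copies are measured jointly, with arbitrary classical adaptivity, it is $\mathbb E[\lambda_d]/(tp_1)$, where $\lambda_d$ is the length of row $d$ of the Young diagram sampled from $\rho^{\otimes t}$. This fraction vanishes for $t<d$. For well-conditioned states in high dimension it has a threshold at $t=\operatorname{Tr}\rho^{-1}$. We also solve the problem for quantum channels. There the optimal fraction of the regularized relative entropy has a single-use formula, and adaptive strategies do not improve it.

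## 1 Introduction

In 1965 Hoeffding showed that a statistician testing a known distribution $P$ loses nothing, at the level of error exponents, by not knowing the alternative $Q$ [1]. One test attains the Stein exponent $D_{KL}(P\|Q)$ for all $Q$. The quantum Stein's lemma [2, 3] identifies the relative entropy $D(\rho\|\sigma)$ as the corresponding exponent for two known states, but the measurement that attains it depends on $\sigma$.

Grootveld, Yang, Chen, Gandikota and Pollack [4] formulated quantum universal hypothesis testing (QUHT) in search of a quantum version of Hoeffding's theorem. Using tomography, they obtained exponents proportional to $\|\rho-\sigma\|_1^2$ for independent and for entangled measurements. They left open what can be guaranteed in terms of the relative entropy.

Later work showed that the full relative entropy is out of reach. Keyl's tomography [5] and Hayashi's quantum Sanov theorem [6] attain a smaller quantity, the reverse relative entropy $D_R$. It is optimal for covariant tomography [7] and against unknown phase rotations of the alternative [8]; see also [9]. Closest to the present paper, Ferrezuelo-Oteo, Vazquez-Vilar and Koch [10] proved that no universal test attains $D$ unless $\rho$ is maximally mixed. They also showed that $D_R$ is the largest unitarily invariant guarantee on full-rank alternatives. These results allow all copies to be measured together, and they concern states only.

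When no uniformly optimal test exists, the competitive minimax approach of Feder and Merhav [11] asks for the largest $\xi$ such that one test attains $\xi$ times the optimal exponent against every alternative. The reciprocal of $\xi$ is the worst-case factor by which not knowing the alternative increases the number of samples, in the limit of small error. We compute $\xi$ for every nominal state and every bound on the number of jointly measured copies. This covers the independent and entangled measurements of [4] and all block sizes between them. We also compute $\xi$ for every nominal channel.

Our test follows the tomographic approach of [4]. It averages the outcomes of Keyl's measurement over blocks, as Chen, Li and Liu did for estimation [12], with a post-processing adapted to $\rho$. Its analysis rests on a determinant factor in the likelihood ratio. The converse shows that, for almost every orientation of the alternative, such factors are the only way for any test to exploit a small eigenvalue. The copy complexity of certification with bounded blocks, a different question, is studied in [13].

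## 2 Problem Setup

States act on $\mathbb C^d$, $d\ge2$, with standard basis $e_1,\dots,e_d$. The eigenvalues of the nominal state $\rho$ are $p_1\ge\dots\ge p_d$, and those of the alternative $\sigma$ are $s_1\ge\dots\ge s_d$. We write $D(\rho\|\sigma)=\operatorname{Tr}[\rho(\ln\rho-\ln\sigma)]$. The symbol $\|\cdot\|_2$ denotes the Euclidean or Hilbert–Schmidt norm, and $dU$ is the Haar probability measure on $\mathrm U(d)$. We set $(x)_+=\max\{x,0\}$ and $0\cdot\infty=0$.

For positive definite matrices $\rho,\sigma$, define the log-determinant divergence

$$
B(\rho,\sigma)=\operatorname{Tr}[X-I-\ln X],\qquad X=\rho^{-1/2}\sigma\rho^{-1/2}.
$$

Set $B=\infty$ when $\sigma$ is singular. Since $B$ depends only on the spectrum of $\rho^{-1}\sigma$, it is unchanged when both arguments are transformed by $Z\mapsto GZG^\dagger$ with $G$ invertible.

### 2.1 Quantum Universal Hypothesis Testing

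Given $\sigma^{\otimes m}$, we must decide between $H_0:\sigma=\rho$ and $H_1:\sigma\ne\rho$. A test is a sequence $T=(T_m)$ of operators $0\le T_m\le I$ describing acceptance of $H_0$. Throughout, we fix $\alpha\in(0,1)$ and require $\operatorname{Tr}[T_m\rho^{\otimes m}]\ge1-\alpha$ for all $m$. The type II error and its exponent are

$$
\beta_m(\sigma)=\operatorname{Tr}[T_m\sigma^{\otimes m}],\qquad E_T(\sigma)=\liminf_{m\to\infty}-\frac1m\ln\beta_m(\sigma).
$$

A **$t$-copy test** measures the copies in successive blocks of size at most $t$ and keeps only classical information between blocks. Each block size and each measurement may depend on earlier outcomes and on private randomness. The value $t=\infty$ means no restriction. The **optimal fraction** is

$$
\xi_t(\rho)=\sup\{\xi\ge0:\ \text{some $t$-copy test has }E_T(\sigma)\ge\xi D(\rho\|\sigma)\text{ for all }\sigma\}.
$$

### 2.2 Young Diagrams and Keyl's Measurement

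We use the following standard facts [5, 14]. Schur–Weyl duality gives $Z^{\otimes n}=\bigoplus_\lambda\pi_\lambda(Z)\otimes I$. The sum runs over partitions $\lambda_1\ge\dots\ge\lambda_d\ge0$ of $n$, and $\pi_\lambda$ is the irreducible polynomial representation of highest weight $\lambda$. Its dimension $d_\lambda$ is at most $d^n$. Let $\Pi_\lambda$ project onto the $\lambda$ summand, and let $P_\lambda\le\Pi_\lambda$ project onto its highest weight vectors. Then

$$
K_{\lambda,U}:=d_\lambda\,U^{\otimes n}P_\lambda U^{\dagger\otimes n}\quad\text{satisfies}\quad\int K_{\lambda,U}\,dU=\Pi_\lambda. \tag{1}
$$

These operators form **Keyl's measurement**. Let $U_k$ consist of the first $k$ columns of $U$, and put $\lambda_{d+1}=0$. For every matrix $Z$,

$$
\operatorname{Tr}[K_{\lambda,U}Z^{\otimes n}]=\operatorname{Tr}[\Pi_\lambda]\prod_{k=1}^d\det(U_k^\dagger ZU_k)^{\lambda_k-\lambda_{k+1}}. \tag{2}
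$$

If $S=\operatorname{diag}(s_1,\dots,s_d)$ has positive nonincreasing entries and $s^\lambda=\prod_i s_i^{\lambda_i}$, then

$$
s^\lambda P_\lambda\le\Pi_\lambda S^{\otimes n}\le s^\lambda\Pi_\lambda. \tag{3}
$$

The **mean diagram** of $\rho$ is the probability vector

$$
q^{(t)}=\frac{\mathbb E[\lambda]}t=\frac1t\sum_\lambda\lambda\operatorname{Tr}[\Pi_\lambda\rho^{\otimes t}],\qquad q^{(\infty)}=p.
$$

### 2.3 Quantum Channel Test

Let $\mathcal N$ be a known channel from $\mathbb C^a$ to $\mathbb C^b$, with $b\ge2$. Its Choi matrix is $J_{\mathcal N}=\sum_{i,j}|i\rangle\langle j|\otimes\mathcal N(|i\rangle\langle j|)$. Given $m$ uses of an unknown channel $\mathcal M$, we test whether $\mathcal M=\mathcal N$.

Every adaptive strategy, with unlimited quantum memory, accepts with probability $\operatorname{Tr}[T_mJ_{\mathcal M}^{\otimes m}]$ for some $T_m\ge0$ [15]. We allow every $T_m\ge0$ for which this number is at most $1$ on all channels and at least $1-\alpha$ at $\mathcal N$. This also covers strategies with indefinite causal order. The exponent $E_T(\mathcal M)$ is defined as before.

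The optimal exponent for a known alternative is the regularized relative entropy [16, 17]

$$
D^{\rm reg}(\mathcal N\|\mathcal M)=\sup_n\sup_\psi\frac1nD\big((\mathrm{id}\otimes\mathcal N^{\otimes n})(\psi)\,\big\|\,(\mathrm{id}\otimes\mathcal M^{\otimes n})(\psi)\big).
$$

Let $\xi(\mathcal N)$ be the supremum of those $\xi$ for which one test has $E_T(\mathcal M)\ge\xi D^{\rm reg}(\mathcal N\|\mathcal M)$ for all $\mathcal M$.

## 3 Results

Table 1 lists the optimal fractions. None depends on $\alpha$. All proofs are in Appendix A.

**Table 1.** Largest fraction of the known-alternative exponent that one test can guarantee.

| Setting | Measurement type | Optimal fraction | Result |
|---|---|---|---|
| One-sample | Independent, or $t<d$ | $0$ | Theorem 1 |
| One-sample | At most $t$ copies jointly | $\mathbb E[\lambda_d]/(tp_1)$ | Theorem 1 |
| One-sample | Unrestricted | $p_d/p_1$ | Theorem 1 |
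| Channel | Parallel or adaptive | $p_-(\mathcal N)/p_+(\mathcal N)$ | Theorem 5 |
| Two-sample | Unrestricted | $0$ | Proposition 1 |

### 3.1 One-Sample QUHT

**Theorem 1 (Optimal Fraction).** *For every state $\rho$ and every $t\in\{1,2,\dots,\infty\}$,*

$$
\xi_t(\rho)=\frac{q_d^{(t)}}{p_1},
$$

*and the supremum is attained.*

Thus with unrestricted measurements, the price of universality is the condition number of $\rho$. A diagram with fewer than $d$ boxes has $\lambda_d=0$, so $\xi_t=0$ for $t<d$. At $t=d$ we have $\xi_d=\det\rho/(dp_1)$. For a qubit,

$$
\xi_1=0,\qquad \xi_2=\frac{p_2}2,\qquad \xi_3=\frac{2p_2}3,\qquad \xi_\infty=\frac{p_2}{p_1}.
$$

The same constant answers several related questions. Let $D_M$ be the largest classical relative entropy obtainable by measuring one copy. Let $D_{BS}(\rho\|\sigma)=\operatorname{Tr}[\rho\ln(\rho^{1/2}\sigma^{-1}\rho^{1/2})]$ be the Belavkin–Staszewski divergence. Recall that $D_M\le D\le D_{BS}$ [2].

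**Corollary 1.**

*(a) The optimal fraction is unchanged if $D$ is replaced by any function between $D_M$ and $D_{BS}$.*

*(b) It is unchanged if one may prepare finitely many tests and use the best of them for each $\sigma$.*

*(c) For finite $t$, Keyl's measurement $K$ satisfies*

$$
D_{KL}\big(K(\rho^{\otimes t})\,\big\|\,K(\sigma^{\otimes t})\big)\ge\frac{\mathbb E[\lambda_d]}{p_1}\,D(\rho\|\sigma)\qquad\text{for all }\sigma.
$$

*No measurement on $t$ copies, even one designed for $\rho$, satisfies this with a larger constant.*

By (a), the same loss occurs against a competitor who knows $\sigma$ but measures one copy at a time. By (b), no fixed number of bits of advice about $\sigma$ reduces it.

### 3.2 An Optimal Test

Suppose $\rho$ has full rank. From an outcome $(\lambda,U)$ of Keyl's measurement on $n$ copies, form

$$
V_k=\rho^{1/2}U_k(U_k^\dagger\rho U_k)^{-1/2},\qquad Y=\sum_{k=1}^d(\lambda_k-\lambda_{k+1})V_kV_k^\dagger.
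$$

The $V_k$ are isometries with nested ranges, so $Y$ has eigenvalues $\lambda_1,\dots,\lambda_d$.

**Lemma 1 (Likelihood Bound and Concentration).** *For full-rank $\sigma$, the ratio $L$ of the outcome densities under $\sigma$ and $\rho$ satisfies*

$$
\ln L\le\operatorname{Tr}[Y(X-I)]-\lambda_dB(\rho,\sigma). \tag{4}
$$

*Under $\rho$, we have $\mathbb E[Y]=n\rho$ and*

$$
\mathbb E\|\lambda-np\|_2^2\le\mathbb E\|Y-n\rho\|_2^2\le nd. \tag{5}
$$

The resulting bound on $\lambda$ is due to O'Donnell and Wright [14]. It extends to singular $\rho$ by continuity.

Define a test $T^*$ as follows. For finite $t$, discard fewer than $t$ copies so that $t$ divides $m$, and accept if none remain. Apply Keyl's measurement to blocks of size $t$. For $t=\infty$, use one block of size $m$. Summing over blocks, put

$$
\hat\sigma=\frac1m\sum_jY^{(j)},\qquad \hat q=\frac1m\sum_j\lambda^{(j)},\qquad \delta=\sqrt{\frac{2d}{\alpha m}}.
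$$

Accept $H_0$ if and only if $\|\hat\sigma-\rho\|_2\le\delta$ and $\|\hat q-q^{(t)}\|_2\le\delta$.

For full-rank $\sigma$, define the cross-entropy $C_t(\sigma)=\sum_iq_i^{(t)}\ln(1/s_i)$.

**Theorem 2 (Achievability).** *Let $\rho$ have full rank. The test $T^*$ has type I error at most $\alpha$. For full-rank $\sigma$,*

$$
\beta_m(\sigma)\le\exp\Big(-m\big(q_d^{(t)}-\delta\big)B(\rho,\sigma)+m\delta\|X-I\|_2\Big), \tag{6}
$$

*and $E_{T^*}(\sigma)\ge C_t(\sigma)-\ln d$. For every $\sigma$,*

$$
E_{T^*}(\sigma)\ge q_d^{(t)}B(\rho,\sigma)\ge\frac{q_d^{(t)}}{p_1}D_{BS}(\rho\|\sigma). \tag{7}
$$

### 3.3 A Converse for All Tests

**Theorem 3 (Converse).** *For every state $\rho$ and every $t$-copy test $T$, there is a function $R:\mathrm U(d)\to[0,\infty]$ with $\int R\,dU\le40\ln d$ such that*

$$
E_T(\sigma)\le C_t(\sigma)+R(U)
$$

*for every full-rank state $\sigma=U\operatorname{diag}(s_1,\dots,s_d)U^\dagger$.*

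The function $R$ does not depend on the eigenvalues of $\sigma$. Together with Theorem 2, this gives an approximate form of Hoeffding's uniform optimality:

$$
E_T(\sigma)\le E_{T^*}(\sigma)+\ln d+R(U).
$$

For almost every eigenbasis, a competing $t$-copy test gains only a bounded amount over $T^*$, however large the exponents become.

### 3.4 The Required Block Size

**Theorem 4 (Threshold).** *Let $\rho$ have full rank and put $t_*=\operatorname{Tr}\rho^{-1}$. For every finite $t$,*

$$
\Big(1-\sqrt{t_*/t}\Big)_+^2\,\frac{p_d}{p_1}\ \le\ \xi_t(\rho)\ \le\ \Big(1-\frac{t_*}t\Big)_+\frac{p_d}{p_1}+\frac1{\sqrt d}.
$$

Consider states of bounded condition number with $d\to\infty$. The optimal fraction tends to zero for $t\le t_*$ and stays bounded away from zero for $t\ge(1+\eta)t_*$, for any fixed $\eta>0$. Always $t_*\ge d^2$, with equality for the maximally mixed state.

### 3.5 Channel QUHT

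For a state $\phi$ on $\mathbb C^a$, let

$$
\rho_\phi=(\phi^{1/2}\otimes I)\,J_{\mathcal N}\,(\phi^{1/2}\otimes I).
$$

This is the joint state of reference and output when $\mathcal N$ acts on half of a purification of $\phi$. Write $p_{\min}$ and $p_{\max}$ for the extreme eigenvalues of a matrix, and define

$$
p_-(\mathcal N)=\max_\phi p_{\min}(\rho_\phi),\qquad p_+(\mathcal N)=\max_\phi p_{\max}(\rho_\phi).
$$

**Theorem 5 (Channels).** *For every channel $\mathcal N$,*

$$
\xi(\mathcal N)=\frac{p_-(\mathcal N)}{p_+(\mathcal N)}.
$$

*It is attained by probing every use with an independent copy of one bipartite state and measuring the outputs jointly.*

The matrix $\rho_\phi$ has the same spectrum as

$$
W_\phi=J_{\mathcal N}^{1/2}(\phi\otimes I)J_{\mathcal N}^{1/2},
$$

which is linear in $\phi$. Hence $p_-$ is the value of a semidefinite program. By convexity $p_+$ is attained at a pure $\phi$, so it is the largest eigenvalue of any output state of $\mathcal N$. For the depolarizing channel $\tau\mapsto(1-\eta)\tau+\eta I/a$ with $\eta\in[0,1]$, symmetry gives $p_-=\eta/a^2$, and

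$$
\xi(\mathcal N)=\frac{\eta}{a^2(1-\eta)+a\eta}.
$$

### 3.6 Two-Sample QUHT

In the two-sample problem of [4] with equal sample sizes, the input is $\rho^{\otimes m}\otimes\sigma^{\otimes m}$ and both states are unknown. The test must accept with probability at least $1-\alpha$ whenever $\rho=\sigma$. Classically, one test has the optimal exponent for every pair [18]. In the quantum problem no positive fraction can be guaranteed.

**Proposition 1 (Two-Sample).** *Every two-sample test has a finite exponent at some pair of distinct pure states. For each such pair, some two-sample test has zero type II error for all large $m$.*

## 4 Discussion

The formula for $\xi_t$ has a simple interpretation. Suppose $\sigma$ has one very small eigenvalue $\varepsilon$, with eigenvector $v$. A tester who knows $v$ measures it. Under $H_0$, that outcome occurs with frequency $\langle v|\rho|v\rangle$, which can be as large as $p_1$. Each occurrence supplies about $\ln(1/\varepsilon)$ nats of evidence against $\sigma$.

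Hoeffding's test can watch all $d$ classical symbols at once. A quantum test faces a continuum of possible vectors $v$. The event that is unlikely for all of them is the complete antisymmetrization of $d$ copies, whose probability is $\det\sigma$. The row length $\lambda_d$ counts these events, and $\xi_t$ is the ratio of the two frequencies.

The worst alternatives are therefore nearly singular. On a smaller class, such as a neighborhood of $\rho$, a larger fraction may be attainable, and our converse does not determine it. We also leave open the optimal fraction when the type I error must decay exponentially, and when a bounded quantum memory is carried between blocks.

## A Proofs

### A.1 Proof of Lemma 1

By (2) and the definition of $V_k$,

$$
L=\prod_{k=1}^d\det(V_k^\dagger XV_k)^{\lambda_k-\lambda_{k+1}}=\operatorname{Tr}[\omega X^{\otimes n}],\qquad
\omega=\frac{(\rho^{1/2})^{\otimes n}K_{\lambda,U}(\rho^{1/2})^{\otimes n}}{\operatorname{Tr}[K_{\lambda,U}\rho^{\otimes n}]}. \tag{8}
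$$

The second equality holds for every matrix $X$. For $k<d$, use $\ln\det(V_k^\dagger XV_k)\le\operatorname{Tr}[V_kV_k^\dagger(X-I)]$. For $k=d$, the matrix $V_d$ is unitary and $\ln\det X=\operatorname{Tr}[X-I]-B(\rho,\sigma)$. Summing with weights $\lambda_k-\lambda_{k+1}$ proves (4).

Let $Z$ be Hermitian, and let $Z_j$ denote $Z$ acting on copy $j$. Put $X=I+xZ$ in (8) and differentiate at $x=0$ to get

$$
\operatorname{Tr}[YZ]=\operatorname{Tr}\Big[\omega\sum_jZ_j\Big].
$$

The operator $\omega$ is a state, and (1) gives $\mathbb E[\omega]=\rho^{\otimes n}$ under $\rho$. Thus $\mathbb E[Y]=n\rho$. With $\tilde Z=\sum_jZ_j-n\operatorname{Tr}[\rho Z]\,I$,

$$
\mathbb E\big(\operatorname{Tr}[(Y-n\rho)Z]\big)^2=\mathbb E\big(\operatorname{Tr}[\omega\tilde Z]\big)^2\le\operatorname{Tr}[\rho^{\otimes n}\tilde Z^2]\le n\operatorname{Tr}[\rho Z^2].
$$

Sum over an orthonormal basis of Hermitian matrices, whose squares add up to $dI$. This proves the second inequality in (5). The first is the Hoffman–Wielandt inequality. ∎

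### A.2 Proof of Theorem 2

Under $\rho$, Lemma 1 and independence of the blocks give

$$
\mathbb E\|\hat\sigma-\rho\|_2^2\le\frac dm,\qquad\mathbb E\|\hat q-q^{(t)}\|_2^2\le\frac dm.
$$

For finite $t$, the second bound uses that the variance of $\lambda$ is at most its mean square distance from $tp$. By Markov's inequality, the type I error is at most $2d/(m\delta^2)=\alpha$.

Let $\sigma$ have full rank, and note that $\operatorname{Tr}[\rho(X-I)]=0$. Summing (4) over blocks bounds the total log-likelihood ratio by

$$
m\operatorname{Tr}[(\hat\sigma-\rho)(X-I)]-m\hat q_dB(\rho,\sigma).
$$

On the acceptance region this is at most the exponent in (6). Integrating the likelihood ratio over that region under $\rho$ proves (6). Since $\delta\to0$, the first inequality in (7) follows. The second holds because $X-I-\ln X\ge0$, so that

$$
D_{BS}(\rho\|\sigma)=\operatorname{Tr}[\rho(X-I-\ln X)]\le p_1B(\rho,\sigma).
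$$

Now let $\sigma$ be singular. If $q_d^{(t)}=0$, then (7) is trivial. Otherwise, for large $m$, acceptance requires a block with $\lambda_d\ge1$. By (2) this has probability zero under $\sigma$, so $E_{T^*}(\sigma)=\infty$.

Finally, for full-rank $\sigma$, (3) bounds the probability of a given sequence of diagrams by $s^{m\hat q}\prod_j\operatorname{Tr}\Pi_{\lambda^{(j)}}$. The products of traces sum to $d^m$ over all sequences. Accepted sequences have $\|\hat q-q^{(t)}\|_2\le\delta$. Hence $E_{T^*}(\sigma)\ge C_t(\sigma)-\ln d$. ∎

### A.3 Random Words

Draw a word of length $n$ with independent letters, letter $i$ having probability $p_i$. Its Robinson–Schensted–Knuth shape has law $\lambda\mapsto\operatorname{Tr}[\Pi_\lambda\rho^{\otimes n}]$, whichever order is put on the alphabet (see [14]). We use the reversed order. Greene's theorem [19] then says:

- The first $k$ rows of $\lambda$ contain as many boxes as the largest union of $k$ nonincreasing subsequences.
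- The first $k$ columns contain as many boxes as the largest union of $k$ strictly increasing subsequences.

In particular,

$$
\lambda_d=\text{the largest number of disjoint subsequences equal to }(1,2,\dots,d). \tag{9}
$$

**Lemma 2.** *For each $k$, the tail sum $\sum_{i>k}q_i^{(n)}$ is nondecreasing in $n$.*

*Proof.* Delete a uniformly random position from the word. The result is an i.i.d. word of length $n-1$. A largest union of $k$ nonincreasing subsequences retains, on average, a fraction $(n-1)/n$ of its positions. Therefore $\sum_{i\le k}q_i^{(n-1)}\ge\sum_{i\le k}q_i^{(n)}$. ∎

### A.4 A Generic Lower Bound on Outcome Probabilities

The next lemma is a Harnack-type inequality for the matrix ball, in the spirit of Hua's Poisson formula [20]. We include a direct proof.

**Lemma 3.** *Let $F$ be a homogeneous holomorphic polynomial map of degree $n$ from $d\times d$ matrices to a finite-dimensional Hilbert space. Suppose $\|F(U)\|\le1$ for all unitary $U$. Then for every unitary $U_0$,*

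$$
\int-\ln\|F(U)\|^2\,dU\le32\,n\ln d-8\ln\|F(U_0)\|^2.
$$

*Proof.* Put $r=d^{-2}\le1/4$ and $\Phi(Z)=(Z+rI)(I+rZ)^{-1}$. This map is a diffeomorphism of $\mathrm U(d)$, with inverse obtained by replacing $r$ by $-r$. Its derivative at $U$ is

$$
H\mapsto(1-r^2)(I+rU)^{-1}H(I+rU)^{-1},
$$

which stretches Hilbert–Schmidt norms by at most $(1+r)/(1-r)$. Haar measure is the normalized volume for this metric, and $\mathrm U(d)$ has real dimension $d^2=1/r$. The Jacobian of $\Phi$ is therefore at most

$$
\Big(\frac{1+r}{1-r}\Big)^{1/r}\le(5/3)^4<8.
$$

Changing variables in the nonnegative function $h(U)=-\ln\|F(U_0U)\|^2$ gives $\int h\,dU\le8\int h\circ\Phi\,dU$.

For fixed $U$, the function $\zeta\mapsto\ln\|F(U_0\Phi(\zeta U))\|^2$ is subharmonic on a neighborhood of the closed unit disc. Its average over the unit circle is at least its value at $0$, which is $2n\ln r+\ln\|F(U_0)\|^2$. Average over $U$ and use the invariance of Haar measure under phases. This yields

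$$
\int h\circ\Phi\,dU\le4n\ln d-\ln\|F(U_0)\|^2,
$$

and the lemma follows. ∎

**Lemma 4.** *Let $A=\Pi_\lambda A\Pi_\lambda$ be a nonzero positive semidefinite operator on $n$ copies. There is a function $h_A\ge0$ on $\mathrm U(d)$, with $\int h_A\,dU\le40\,n\ln d$, such that*

$$
\operatorname{Tr}\big[A\,(USU^\dagger)^{\otimes n}\big]\ge s^\lambda e^{-h_A(U)}\operatorname{Tr}A
$$

*for every unitary $U$ and every $S=\operatorname{diag}(s)$ as in (3).*

*Proof.* Take $F(Z)=A^{1/2}Z^{\otimes n}P_\lambda/\sqrt{\operatorname{Tr}A}$ and $h_A=-\ln\|F\|_2^2$. Then

$$
\|F(U)\|_2^2=\frac{\operatorname{Tr}[A\,U^{\otimes n}P_\lambda U^{\dagger\otimes n}]}{\operatorname{Tr}A}\le1,
$$

and the stated inequality follows from (3). By (1), the Haar average of $\|F\|_2^2$ is $1/d_\lambda$. So some $U_0$ has $\|F(U_0)\|_2^2\ge d^{-n}$. Apply Lemma 3 with this $U_0$. ∎

### A.5 Proof of Theorem 3

Treat unused copies as blocks of size one with a trivial measurement. For $t=\infty$, treat all $m$ copies as one block.

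**Recording the diagrams.** Each block measurement has an operator density $A(x)$ with respect to its trace measure. Replace it by the measurement with outcomes $(\lambda,x)$ and density $\Pi_\lambda A(x)\Pi_\lambda$, and let the test ignore $\lambda$. Every tensor power commutes with the $\Pi_\lambda$, so no error probability changes.

Write $n_j$, $\lambda^{(j)}$ and $A_j$ for the size, diagram and realized operator density of block $j$. Put $\Lambda=\sum_j\lambda^{(j)}$.

**A typical event.** We claim that under $\rho$, with probability tending to one,

$$
\sum_{i>k}\Lambda_i\le m\sum_{i>k}q_i^{(t)}+m^{2/3}\qquad(k=1,\dots,d-1). \tag{10}
$$

For $t=\infty$ this follows from (5). For finite $t$, condition on the past and on $n_j$. The mean of $\sum_{i>k}\lambda_i^{(j)}$ is then $n_j\sum_{i>k}q_i^{(n_j)}$, which is at most $n_j\sum_{i>k}q_i^{(t)}$ by Lemma 2. The deviations from these conditional means form a martingale of total variance at most $\mathbb E\sum_jn_j^2\le tm$. Chebyshev's inequality proves the claim.

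Let $G_m$ be the event that the test accepts and (10) holds. For large $m$, $\mathbb P_\rho(G_m)\ge(1-\alpha)/2$. On $G_m$, summation by parts gives

$$
\sum_i\Lambda_i\ln\frac1{s_i}=m\ln\frac1{s_1}+\sum_{k<d}\Big(\sum_{i>k}\Lambda_i\Big)\ln\frac{s_k}{s_{k+1}}\le mC_t(\sigma)+m^{2/3}\ln\frac{s_1}{s_d}. \tag{11}
$$

**Change of measure.** We have $\operatorname{Tr}[A_j\rho^{\otimes n_j}]\le\operatorname{Tr}A_j$. By Lemma 4, the likelihood ratio of a transcript under $\sigma$ and $\rho$ is therefore at least $s^\Lambda\exp(-\sum_jh_{A_j}(U))$. Hence

$$
\beta_m(\sigma)\ge\mathbb E_\rho\Big[\mathbf 1_{G_m}\,s^\Lambda\,e^{-\sum_jh_{A_j}(U)}\Big].
$$

Define $R_m(U)=\frac1m\mathbb E_\rho\big[\sum_jh_{A_j}(U)\,\big|\,G_m\big]$. This function is nonnegative and does not depend on $s$. Since $\sum_jn_j=m$, Tonelli's theorem gives $\int R_m\,dU\le40\ln d$. By (11) and Jensen's inequality,

$$
-\frac1m\ln\beta_m(\sigma)\le C_t(\sigma)+R_m(U)+m^{-1/3}\ln\frac{s_1}{s_d}+\frac1m\ln\frac2{1-\alpha}.
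$$

Take $R=\liminf_mR_m$. Fatou's lemma gives $\int R\,dU\le40\ln d$. ∎

### A.6 Proofs of Theorem 1 and Corollary 1

If $\rho$ is singular, then $q_d^{(t)}=0$ and achievability is trivial. Otherwise it follows from (7) and $D\le D_{BS}$.

For the converse, suppose $E_T\ge\xi D(\rho\|\cdot)$. Choose $U$ with $R(U)<\infty$ in Theorem 3. For $0<\varepsilon<1$, put

$$
v=Ue_d,\qquad\sigma_\varepsilon=\frac{U\operatorname{diag}(1,\dots,1,\varepsilon)U^\dagger}{d-1+\varepsilon}.
$$

Theorem 3 gives

$$
E_T(\sigma_\varepsilon)\le q_d^{(t)}\ln\frac1\varepsilon+\ln d+R(U).
$$

Since $\langle v|\sigma_\varepsilon|v\rangle\le\varepsilon$, measuring the projector onto $v$ gives

$$
D(\rho\|\sigma_\varepsilon)\ge D_M(\rho\|\sigma_\varepsilon)\ge\langle v|\rho|v\rangle\ln\frac1\varepsilon-\ln2. \tag{12}
$$

Letting $\varepsilon\to0$, we obtain $\xi\langle v|\rho|v\rangle\le q_d^{(t)}$. This holds for almost every $U$, hence for a dense set of unit vectors $v$. Therefore $\xi p_1\le q_d^{(t)}$, which proves Theorem 1.

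Part (a) of the corollary follows because achievability was proved for $D_{BS}$ and the converse for $D_M$. For (b), run the converse with the maximum of the finitely many functions $R$, which is still finite almost everywhere.

For full-rank states, the inequality in (c) is the expectation of (4) under $\rho$. In the remaining cases, either $\mathbb E[\lambda_d]=0$ or the left side is infinite. For optimality, refine an arbitrary measurement $M$ by recording $\lambda$, as in Section A.5. Data processing and Lemma 4 give

$$
D_{KL}\big(M(\rho^{\otimes t})\,\big\|\,M(\sigma^{\otimes t})\big)\le tC_t(\sigma)+\mathbb E_\rho[h_A(U)].
$$

The last term is finite for almost every $U$ and does not depend on $s$. The comparison with (12) applies again. ∎

### A.7 Proof of Theorem 4

**Upper bound.** In an infinite i.i.d. word, let $\tau$ be the first time by which $(1,\dots,d-1)$ has appeared as a subsequence. It is a sum of independent geometric variables with means $1/p_1,\dots,1/p_{d-1}$. Its mean is $t_*-1/p_d$ and its variance is at most $(d-1)/p_d^2$. Hence $\mathbb E|\tau-t_*|\le\sqrt d/p_d$.

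By (9), $\lambda_d$ is at most the number of letters $d$ at positions in $(\tau,t]$. With $t'=\max\{t,t_*\}$,

$$
q_d^{(t)}\le p_d\,\mathbb E\Big(1-\frac\tau t\Big)_+\le p_d\,\mathbb E\Big(1-\frac\tau{t'}\Big)_+\le p_d\Big(1-\frac{t_*}t\Big)_++\frac{\sqrt d}{t_*}.
$$

Divide by $p_1$ and use $p_1t_*\ge d$.

**Lower bound.** We use the connection between the last row and queues in series [21]. Fix $0<z<p_d$ and let the word drive queues numbered $2,\dots,d$:

- A letter $1$ adds a customer to queue $2$ with probability $z/p_1$.
- A letter $i\ge2$ moves one customer, if there is one, from queue $i$ to queue $i+1$. For $i=d$ the customer leaves.

The transition matrix is the identity plus the generator of a tandem network with arrival rate $z$ and service rates $p_i$. By Jackson's theorem [22], it has a stationary law under which the queue lengths are independent, with $\mathbb P(\text{length of queue }i\ge k)=(z/p_i)^k$.

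Start the system in this law. The expected number of departures in $t$ steps is $tz$. The expected initial population is $\sum_{i\ge2}z/(p_i-z)$. Customers who both enter and leave during these steps trace disjoint subsequences equal to $(1,\dots,d)$. By (9),

$$
\mathbb E[\lambda_d]\ge tz-\sum_{i\ge2}\frac z{p_i-z}.
$$

Put $z=yp_d$ with $0<y<1$. Since $p_i-z\ge(1-y)p_i$,

$$
\frac{q_d^{(t)}}{p_d}\ge y-\frac{t_*}t\,\frac y{1-y}.
$$

For $t>t_*$, the choice $y=1-\sqrt{t_*/t}$ makes the right side equal to $y^2$. For $t\le t_*$ the claimed lower bound is zero. Theorem 1 completes the proof. ∎

### A.8 Proof of Theorem 5

Write $J=J_{\mathcal N}$, $p_\pm=p_\pm(\mathcal N)$ and $d=ab$. Note that $p_->0$ if and only if $J>0$.

**Step 1: Achievability.** We may assume $J>0$. Let $J'=J_{\mathcal M}$. A state $\phi$ attaining $p_-$ has full rank. Apply Theorem 2 with $t=\infty$ to the nominal state $\rho_\phi$. By the invariance of $B$, the exponent is at least $p_-B(J,J')$. It remains to show that, for $J'>0$,

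$$
D^{\rm reg}(\mathcal N\|\mathcal M)\le p_+B(J,J'). \tag{13}
$$

We use the additivity of $D_{BS}$ for channels [23], recalling the calculation. By purification and data processing, it suffices to consider $n$-use outputs $GJ^{\otimes n}G$ and $GJ'^{\otimes n}G$. Here $G=\chi^{1/2}\otimes I$ and $\chi$ is a state on $(\mathbb C^a)^{\otimes n}$. By lower semicontinuity of $D$, we may take $\chi>0$.

Put $X=J^{-1/2}J'J^{-1/2}$, and let $\chi_j$ be the marginals of $\chi$. The formula $D_{BS}(\rho\|\sigma)=\operatorname{Tr}[\rho\ln(\sigma^{-1}\rho)]$ gives

$$
D_{BS}\big(GJ^{\otimes n}G\,\big\|\,GJ'^{\otimes n}G\big)=-\operatorname{Tr}\big[G^2(J^{1/2})^{\otimes n}\ln(X^{\otimes n})(J^{1/2})^{\otimes n}\big]=-\sum_{j=1}^n\operatorname{Tr}[W_{\chi_j}\ln X].
$$

The last step uses $\operatorname{Tr}_{\rm out}J=I$. Trace preservation also gives $\operatorname{Tr}[W_{\chi_j}(X-I)]=0$. Since $W_{\chi_j}\le p_+I$,

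$$
-\operatorname{Tr}[W_{\chi_j}\ln X]=\operatorname{Tr}[W_{\chi_j}(X-I-\ln X)]\le p_+B(J,J').
$$

Together with $D\le D_{BS}$, this proves (13).

**Step 2: The last row under an arbitrary strategy.** Apply Schur–Weyl duality to $(\mathbb C^d)^{\otimes m}$. Put

$$
A_\lambda=\Pi_\lambda T_m\Pi_\lambda,\qquad w_\lambda=\operatorname{Tr}[A_\lambda J^{\otimes m}],\qquad k_m=mp_-+m^{2/3}.
$$

The $w_\lambda$ are nonnegative and sum to at least $1-\alpha$. We claim that

$$
\sum_{\lambda:\,\lambda_d>k_m}w_\lambda\longrightarrow0. \tag{14}
$$

Recall that $\pi_\lambda(Z)=(\det Z)^{\lambda_d}\pi_\mu(Z)$, where $\mu_i=\lambda_i-\lambda_d$. If $J$ is singular, every term in (14) is therefore zero.

Suppose $J>0$. The condition $W_\phi\ge cI$ is equivalent to $\phi\otimes I\ge cJ^{-1}$. By duality for strictly feasible semidefinite programs,

$$
\frac1{p_-}=\min\{\operatorname{Tr}Z:Z\otimes I\ge J^{-1}\}=\max\{\operatorname{Tr}[J^{-1}J_*]:J_*\ge0,\ \operatorname{Tr}_{\rm out}J_*=I\}.
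$$

Fix a maximizer $J_*$. For $x>0$,

$$
\frac{\det(J+xJ_*)}{\det J}\ge1+x\operatorname{Tr}[J^{-1}J_*]=1+\frac x{p_-}.
$$

The map $\pi_\mu$ is a restriction of a tensor power, so it preserves the order of positive semidefinite matrices. Hence

$$
\pi_\lambda(J+xJ_*)\ge(1+x/p_-)^{\lambda_d}\,\pi_\lambda(J).
$$

Now $(J+xJ_*)/(1+x)$ is the Choi matrix of a channel, which is accepted with probability at most one. It follows that

$$
\sum_\lambda w_\lambda(1+x/p_-)^{\lambda_d}\le(1+x)^m.
$$

With $x=m^{-1/2}$, the sum in (14) is at most $\exp(-m^{1/6}/p_-+O(1))$, which proves the claim.

There are at most $(m+1)^d$ diagrams. For large $m$ we can thus choose one with $\lambda_d\le k_m$ and $w_\lambda\ge(1-\alpha)/(2(m+1)^d)$. Since $J\le aI$, this diagram satisfies $\operatorname{Tr}A_\lambda\ge a^{-m}w_\lambda$. Along these choices, set $R=\liminf_m h_{A_\lambda}/m$. By Lemma 4 and Fatou's lemma, $R$ is finite almost everywhere.

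**Step 3: Hard alternatives.** Take $U$ with $R(U)<\infty$ and put $v=Ue_d\in\mathbb C^a\otimes\mathbb C^b$. Let $\Sigma$ be the cyclic shift of an eigenbasis of the output marginal of $v$, and put $v'=(I\otimes\Sigma)v$. Because $b\ge2$, the shift has zero diagonal in that basis, so $v'\perp v$. The two vectors have the same marginal on $\mathbb C^a$. Consequently, for $0<\varepsilon<1$,

$$
J_\varepsilon=\frac1b\Big(I-(1-\varepsilon)|v\rangle\langle v|+(1-\varepsilon)|v'\rangle\langle v'|\Big)
$$

is the Choi matrix of a channel $\mathcal M_\varepsilon$. It satisfies

$$
J_\varepsilon\ge\frac1bU\operatorname{diag}(1,\dots,1,\varepsilon)U^\dagger,\qquad\langle v|J_\varepsilon|v\rangle=\frac\varepsilon b.
$$

For the diagram chosen in Step 2, Lemma 4 gives

$$
\operatorname{Tr}[T_mJ_\varepsilon^{\otimes m}]\ge\operatorname{Tr}[A_\lambda J_\varepsilon^{\otimes m}]\ge d^{-m}\varepsilon^{k_m}e^{-h_{A_\lambda}(U)}w_\lambda.
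$$

Therefore

$$
E_T(\mathcal M_\varepsilon)\le p_-\ln\frac1\varepsilon+\ln d+R(U). \tag{15}
$$

Finally, take any full-rank $\phi$, and put $G=\phi^{1/2}\otimes I$ and $u=G^{-1}v/\|G^{-1}v\|$. Probe one use with a purification of $\phi$ and measure the projector onto $u$. Since $\|G^{-1}v\|\ge1$, this outcome has probability at most $\varepsilon$ under $\mathcal M_\varepsilon$. Thus

$$
D^{\rm reg}(\mathcal N\|\mathcal M_\varepsilon)\ge\langle u|\rho_\phi|u\rangle\ln\frac1\varepsilon-\ln2.
$$

If $T$ guarantees the fraction $\xi$, comparison with (15) as $\varepsilon\to0$ yields $\xi\langle u|\rho_\phi|u\rangle\le p_-$. The allowed vectors $v$ are dense, and $v\mapsto u$ is a homeomorphism of the unit sphere. Hence $\xi\,p_{\max}(\rho_\phi)\le p_-$. Full-rank states $\phi$ are dense as well, so $\xi p_+\le p_-$. ∎

### A.9 Proof of Proposition 1

Apply Lemma 3 to $F(Z)=T_m^{1/2}\big(e_1^{\otimes m}\otimes(Ze_1)^{\otimes m}\big)$ with $U_0=I$. The type I constraint gives $\|F(I)\|^2\ge1-\alpha$. By Fatou's lemma, the exponent at the pair $(e_1,Ue_1)$ has Haar average at most $32\ln d$. It is thus finite for almost every $U$.

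Now let $\psi\ne\varphi$ be rank-one projectors and use the acceptance operator $I-\psi^{\otimes m}\otimes\varphi^{\otimes m}$. Its type II error at $(\psi,\varphi)$ is zero. When both samples come from a state $\tau$, its type I error is

$$
\big(\operatorname{Tr}[\tau\psi]\operatorname{Tr}[\tau\varphi]\big)^m\le\big(\|\psi+\varphi\|_\infty/2\big)^{2m}.
$$

This tends to zero uniformly in $\tau$. At the finitely many $m$ for which the bound exceeds $\alpha$, always accept. ∎
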